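# How far the Laplace transform formula for extremes of eigenvalue-counting staircases extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov and Le Doussal predicted the large-$N$ Laplace transform, in a variable $t$, of the maximum of the centered counting function of the circular $\beta$-ensemble. They left open how far their formula extends into the complex plane. We answer this for the maximum over the full circle and every fixed $\beta>0$. The formula holds throughout the unbounded V-shaped band $-1<\mathrm{Re}\,t+|\mathrm{Im}\,t|<1$. It fails at almost every other point, where the transform scales with a different power of $N$, which we compute. The zeros of the transform condense on the four rays bounding the band.

---

The eigenvalues of a random unitary matrix form a very rigid gas, as do one-dimensional fermions in their ground state. A natural measure of this rigidity is the largest excess of the counting function over its mean. Let $\theta_1,\dots,\theta_N\in(0,2\pi]$ have density proportional to $\prod_{i<j}|e^{\mathrm i\theta_i}-e^{\mathrm i\theta_j}|^\beta$. With $\kappa=2\pi\sqrt{\beta/2}$, set
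$$
\delta\mathcal N_m=\max_{0\le\theta\le2\pi}\Big(\#\{j:\theta_j\le\theta\}-\frac{N\theta}{2\pi}\Big),\qquad Z_N(t)=\mathbb E\,e^{-\kappa t\,\delta\mathcal N_m}.
$$
From the Fisher–Hartwig and freezing-duality conjectures, Fyodorov and Le Doussal [1] predicted that, for some real constant $c_\beta$,
$$
\frac{Z_N(t)}{N^{t^2-2t}(\log N)^{3t/2}}\;\longrightarrow\; e^{c_\beta t}\,\mathcal A_\beta(t)\,\frac{\Gamma(1+t)^2\,G(2-2t)}{G(2-t)^3\,G(2+t)}. \tag{1}
$$
Here $G$ is the Barnes function. The entire function
$$
\mathcal A_\beta(t)=\lim_{N\to\infty}N^{-t^2}\prod_{j=0}^{N-1}\frac{\Gamma(1+\frac{\beta j}2)^2}{\Gamma(1+\frac{\beta j}2+\mathrm it\sqrt{\beta/2})\,\Gamma(1+\frac{\beta j}2-\mathrm it\sqrt{\beta/2})} \tag{2}
$$
is their $A_\beta(t)A_\beta(-t)$: the derivatives of its logarithm at $0$ are their series $\tilde C_k^{(\beta)}$.

The authors of [1] expected (1) to hold in a complex neighborhood of $0$. They argued that for $\beta=2$ the integer values of the count should confine this neighborhood to $\mathrm{Im}\,t<1/2$, and left any further extension open. Here we find the exact domain. It is unbounded and does not depend on $\beta$:
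$$
\mathcal D=\{t\in\mathbb C:\ -1<\mathrm{Re}\,t+|\mathrm{Im}\,t|<1\}.
$$

**Theorem 1.** *For every $\beta>0$, (1) holds locally uniformly in $\mathcal D$.*

In particular, the full-circle cumulant formulas of [1] hold. Our second result contains the lower bound showing that $\mathcal D$ cannot be enlarged.

**Theorem 2.** *For every $\beta>0$, $\log|Z_N(t)|/\log N$ converges in $L^1_{\rm loc}(\mathbb C)$ to*
$$
u(t)=\begin{cases}-1, & \mathrm{Re}\,t+|\mathrm{Im}\,t|\ge1,\\ \mathrm{Re}(t^2-2t), & t\in\mathcal D,\\ \mathrm{Re}(1+2t^2), & \mathrm{Re}\,t+|\mathrm{Im}\,t|\le-1.\end{cases} \tag{3}
$$
*Consequently:*

*(i) For almost every $t\notin\mathcal D$, the left side of (1) has modulus $N^{\eta(t)+o(1)}$ along a subsequence, with $\eta(t)\ne0$.*

*(ii) The counting measure of the zeros of $Z_N$, divided by $\log N$, converges vaguely to the measure $\pi^{-1}|t\mp1|\,|dt|$ on the rays of $\partial\mathcal D$ issuing from $\pm1$.*

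For example, on the imaginary axis (1) gives the characteristic function of the maximum for all $|t|<1$. For $\beta=2$ this is twice the expected range. The band also contains points with arbitrarily negative real part, far to the left of the pole at $t=-1$.

The exponents outside the band have simple interpretations. The value $-1$ is the cost of placing the maximum next to the origin, where the staircase is pinned. On the real axis this is the termination point transition described in [2]. The value $1+2t^2$ is the contribution of a single very high peak.

Much is known about the maximum of the underlying log-correlated field. Chhaibi, Madaule and Najnudel [3] proved tightness, and Paquette and Zeitouni [4] proved convergence in law. Lambert, Najnudel, Paquette and Zeitouni [5] identified the limit. Together with the chaos limits of [6], the exact formula of [7] and a tail estimate, these results give (1) for small positive $t$.

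Complex $t$ is harder, because $Z_N(t)$ is then smaller than $Z_N(\mathrm{Re}\,t)$ by a power of $N$, and this power is unbounded on $\mathcal D$. For counts in a fixed arc and general $\beta$, a complex neighborhood of $0$ is treated in [8]. The closest Gaussian results continue negative moments of subcritical chaos analytically in the weight of an insertion: first near the real axis [9], then in Huang's "pencil region" [10]. The edge of the pencil corresponds to the two rays from $t=1$. Those works do not treat the positive moments that arise here for $\mathrm{Re}\,t<0$.

Our proof starts by moving the pinning point to an eigenvalue. Let $X_j$ be $\kappa$ times the height of the centered staircase at the $j$-th eigenvalue, counted from a uniformly chosen one. Then, exactly,
$$
Z_N(t)=\frac{1-e^{-\kappa t}}{\kappa t}\;\hat{\mathbb E}\,e^{-t(\max_jX_j-X_0)}, \tag{4}
$$
where $\hat{\mathbb E}$ includes the random choice. The $X_j$ are linear in the eigenvalues, so the integer steps survive only in the prefactor.

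We then displace the eigenvalues into the complex plane, following the idea of McBryan and Spencer [11]. We also use a real displacement, as Johansson did [12]. The maximum is not analytic, so the eigenvalues on which it depends cannot be moved. We free most of them by inclusion–exclusion. The main new step is the rule for stopping this expansion, which is given by a divisible sandpile [13] on a tree of clusters. It yields the following bound.

**Proposition 3.** *The left side of (1) is locally bounded in $\mathcal D$, uniformly in large $N$. Moreover, $|Z_N(t)|\le N^{u(t)+o(1)}$ locally uniformly in $\mathbb C$.*

Theorem 1 follows by Vitali's theorem, and Theorem 2 by the maximum principle. All proofs are in the Supplementary Material.

To summarize, $\mathcal D$ is the largest open set on which the full-circle formula of [1] is valid. We do not determine $c_\beta$ or the behavior on the four rays, and we do not treat proper subintervals of the circle.

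---

# SUPPLEMENTARY MATERIAL

## I. Notation and results used

Put $L=\log N$ and $m_N=2L-\frac32\log L$. We use the coordinate $x=N\theta/2\pi$, and write $|x|$ for the distance to $0$ in $\mathbb R/N\mathbb Z$. With $\{\cdot\}$ the fractional part, let
$$
h(x)=\sum_j\Big(\frac12-\Big\{\frac{x-x_j}N\Big\}\Big),\qquad X=\kappa h,\qquad M=\max X.
$$
Then $\kappa\,\delta\mathcal N_m=M-X(0)$ and $\sum_j\delta_{x_j}=dx+dh$.

Label the particles $x_0<\dots<x_{N-1}<x_0+N$, starting from a uniformly chosen one. Modulo translations, their law $\hat{\mathbb P}$ has density proportional to $\prod_{i<j}\sin^\beta(\pi(x_j-x_i)/N)$. The heights $X_j=X(x_j)$ satisfy
$$
X_j-X_i=\kappa(j-i-x_j+x_i),\qquad \frac1N\sum_jX_j=\frac\kappa2. \tag{5}
$$
Integrating between consecutive particles gives
$$
\int_0^Ne^{tX(x)}dx=\frac{1-e^{-\kappa t}}{\kappa t}\sum_je^{tX_j}. \tag{6}
$$
Averaging $Z_N$ over the pinning point now gives (4). We write $M_S=\max_{j\in S}X_j$ and $F=\{j:|j|\ge N/4\}$.

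We use the following known results.

**(A)** ([6], Sec. 1.2, after [14].) The ensembles can be coupled for all $N$ through independent Verblunsky coefficients. The coefficients determine a centered Gaussian field $g$ with covariance $-2\log|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|$, and
$$|X-\mathbb E[g\,|\,\mathcal F]|\le\kappa/2,$$
where $\mathcal F$ is generated by the first $N-1$ coefficients. Indeed, the logarithm of the reversed orthogonal polynomial is the conditional expectation of its Gaussian limit. The characteristic polynomial differs from that polynomial by a factor with argument in $[-\frac\pi2,\frac\pi2]$.

**(B)** ([6], Thm. 1.) For $0<t<1$, the ratio $N^{-1}\int e^{tX}dx\,/\,\mathbb Ee^{tX(0)}$ converges in probability to $\nu_t(\mathbb T)$. Here $\nu_t$ is the multiplicative chaos of $tg$, with mean $d\theta/2\pi$. By the Morris integral, $\mathbb Ee^{tX(0)}$ is the product in (2); see [8], Eq. (2.1).

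**(C)** ([15,16].) For $0<b<1$, $\Gamma(1-b^2)\nu_b(\mathbb T)$ is distributed as a standard exponential variable raised to the power $-b^2$. As $b\uparrow1$ it converges in probability to the critical mass $\nu'$.

**(D)** ([4], Thms. 1.8–1.9 and Cor. 1.11, in the conditional form of Remark 1.10; [5], Thm. 1.9.) Jointly with the Verblunsky coefficients, $M-m_N$ converges in law to $\xi+\log\nu'-c_\beta$. Here $\xi$ is an independent standard Gumbel variable and $c_\beta$ is a constant. The joint convergence is needed only in Sec. VII.

**(E)** ([7], Thm. 1.7, mapped to the circle.) Let $0<b<1$, $Q=b+1/b$ and $0<t<1/2$. With $\Gamma_b$ the double gamma function,
$$
\mathbb E\Big(\Gamma(1-b^2)\!\int|1-e^{\mathrm i\theta}|^{-2bt}d\nu_b\Big)^{-t/b}=\Gamma(1+bt)\frac{\Gamma_b(Q-t)^3\,\Gamma_b(Q+t)}{\Gamma_b(Q-2t)\,\Gamma_b(Q)^3}.
$$

*Constants.* Unless stated otherwise, $t=-s+\mathrm i\tau$ ranges over a compact subset of $\{\mathrm{Re}\,t<1\}$. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\beta$ and this set. We will choose a small $\delta$, then a large $r$, and then take $N$ large. Constants $C'$ may also depend on $\delta$ and $r$.

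## II. Comparison with the Gaussian field

Let $g_i$ be the average of $g$ over $x\in[i,i+1]$. Then
$$\mathrm{Cov}(g_i,g_j)=2\log\frac N{1+|i-j|}+O(1).$$
Since $X(x)+\kappa x$ is nondecreasing, (A) gives
$$
\mathbb E[g_{i-1}|\mathcal F]-2\kappa\le X(x)\le\mathbb E[g_{i+1}|\mathcal F]+2\kappa,\qquad x\in[i,i+1]. \tag{7}
$$
By Jensen's inequality, for boundedly many bounded real $c_i$,
$$
\log\mathbb E\,e^{\sum c_iX(y_i)}\le\sum_{i,j}c_ic_j\log\frac N{1+|y_i-y_j|}+C. \tag{8}
$$
Likewise $\mathbb P(\|h\|_\infty>y)\le CNe^{-cy^2/L}$.

To pass to $\hat{\mathbb E}$, one sums over the choice of $x_0$ among the particles in $[0,1)$. By (7), their number is at most $C\exp(\mathbb E[g_1-g_{-1}|\mathcal F]/\kappa)$, which has bounded moments.

All our error terms will be controlled by
$$
W=\int\frac{|h(x)-h(x_0)|}{(r+|x-x_0|)^{3/2}}\,dx+\frac{\|h\|_\infty}{L^2}.
$$

**Lemma 4.** *For every $\lambda>0$ and all large enough $r$, $\limsup_N\hat{\mathbb E}e^{\lambda W^2}<\infty$.*

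*Proof.* By (7) and Cauchy–Schwarz, $h(x_0+x)-h(x_0)$ has sub-Gaussian norm at most $C\sqrt{\log(2+|x|)}$ under $\hat{\mathbb P}$. By the triangle inequality, the integral in $W$ has norm $O(r^{-1/2}\log r)$. The other term has norm $O(1/L)$. ∎

A *block of level $n$* is an arc $[i2^{-n}N,(i+1)2^{-n}N)$, where $n\le n_1=\lfloor\log_2N\rfloor$. We identify it with the labels it contains.

**Lemma 5.** *Let $I_i$ be boundedly many blocks, any two separated by at least the length of the larger. Put $\sigma_{ij}=\log(N/\mathrm{diam}(I_i\cup I_j))$. Let $0\le\lambda_i\le C$, with $\lambda_i\le1-\eta<1$ unless $I_i$ has level $n_1$. Then*
$$
\log\hat{\mathbb E}\,e^{\sum\lambda_i(M_{I_i}-m_N)}\le\sum_{i,j}\lambda_i\lambda_j\sigma_{ij}-2\sum_i\lambda_i\sigma_{ii}+C\log(2+\max_i\sigma_{ii})+C_\eta .
$$

*Proof.* The event $\|h\|_\infty>L^2$ contributes at most $e^{-cL^3}$, which is negligible. Off this event, $|x_j-x_0-j|\le2L^2$. By (7) and Jensen's inequality, we may therefore replace $M_{I_i}$ by the maximum of $g_x$ over the set $I_i^+$ of integers within $3L^2$ of $I_i$. The extra factor $e^{(g_1-g_{-1})/\kappa}$ is removed by a Cameron–Martin shift of size $O(1)$.

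Cover each $I_i^+$ by pieces, and bound the exponential of its maximum by the sum over pieces. It then suffices to treat one piece for each $i$.

If $I_i$ has length at most $L^4$, take single sites as pieces. Remove their factors by a Cameron–Martin shift, which is constant up to $O(1)$ on each longer block. This produces the stated terms up to $O(\log L)$. That error is allowed, since $\sigma_{ii}\ge L/2$.

For the other blocks, take pieces of $2^{\ell_i}$ consecutive sites, with $2^{\ell_i}$ within a factor $2$ of $\epsilon$ times the length of $I_i$. On the $i$-th piece, compare $g_x$ with
$$g'_x=\bar g_i+C_1\zeta+B_i(x).$$
Here $\bar g_i$ is the average of $g$ over $I_i$, and $\zeta$ is an independent standard Gaussian. The $B_i$ are independent binary branching random walks with $\ell_i+\ell'$ generations and Gaussian steps of variance $2\log2$. The $x$-th site is assigned one descendant of the $x$-th vertex of generation $\ell_i$.

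Choose $C_1$ large, then $\epsilon$ small, then $\ell'$ large. Compared with $g$, the field $g'$ then has larger covariances between different pieces, smaller covariances between distinct sites of one piece, and larger variances.

For large $\gamma$, the second derivatives of $\prod_i(\sum_xe^{\gamma g_x})^{\lambda_i/\gamma}$ in these three cases have signs $+,-,+$. By Gaussian interpolation, and letting $\gamma\to\infty$, we may replace $g$ by $g'$.

Finally, $\mathbb P(\max B_i>m_{2^{\ell_i}}+y)\le C(1+y)e^{-y}$ for $y\ge0$ [17], and
$$m_{2^{\ell_i}}-m_N\le-2\sigma_{ii}+C\log(2+\sigma_{ii}).$$
Since $\mathrm{Cov}(\bar g_i,\bar g_j)=2\sigma_{ij}+O(1)$, the lemma follows. ∎

**Lemma 6.** *For every $\lambda\ge0$, $\limsup_N\hat{\mathbb E}e^{-\lambda(M_F-m_N)}<\infty$.*

*Proof.* The density of $\hat{\mathbb P}$ is log-concave, and $M$ is convex by (5). By Prékopa's theorem, $y\mapsto\log\hat{\mathbb P}(M\le m_N+y)$ is concave. By (C) and (D) it converges to a function that decreases superlinearly as $y\to-\infty$. For any $\lambda$ it therefore has a fixed chord of slope greater than $\lambda+1$ for all large $N$. Concavity gives the lemma with $M$ in place of $M_F$.

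Now let $\tilde X_j=X_j-\kappa/2+\sqrt2\,\zeta$, with $\zeta$ an independent standard Gaussian. Write the square of the average of the $\tilde X_j$ as
$$N^{-1}\sum_j\tilde X_j^2-N^{-2}\sum_{i<j}(\tilde X_j-\tilde X_i)^2.$$
The density of $\tilde X$ is then a product of one-site factors and of the pair factors
$$
e^{y^2/4N^2}\sin^\beta\big(\tfrac\pi N(j-i-y/\kappa)\big),\qquad y=\tilde X_j-\tilde X_i,
$$
each extended by zero when the angle leaves $(0,\pi)$. Since $\kappa^2=2\pi^2\beta$, the logarithm of a pair factor has second derivative $(1-\sin^{-2})/2N^2\le0$. Hence $\tilde X$ satisfies the FKG inequality [18].

Three rotations of $F$ cover all labels, so $\hat{\mathbb P}(\max_F\tilde X\le y)^3\le\hat{\mathbb P}(\max\tilde X\le y)$. This transfers the bound from $M$ to $M_F$. ∎

## III. Displacing the particles

For $1\le\rho\le2N$, let
$$\phi_\rho(x)=-\log|1-e^{(2\pi\mathrm ix-\rho)/N}|.$$
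This function has mean zero and equals $\log\frac N{\rho+|x|}+O(1)$. Its $n$-th derivative is $O((\rho+|x|)^{-n})$ for $1\le n\le3$.

Positions can be replaced by labels as follows:
$$
\phi_\rho(x_j-x_i)=\phi_\rho(j-i)+O(W)\qquad(\rho\ge L^4), \tag{9}
$$
$$
\Big|\phi_r(x_j-x_0)-\log\frac N{1+|j|}\Big|\le C'+CW+C\log L\cdot\mathbf 1_{|j|\le L^4}. \tag{10}
$$
Indeed, $|x_j-x_i-(j-i)|\le2\|h\|_\infty$. This gives (9), and also (10) when $|j|\ge4\|h\|_\infty$. Otherwise the left side of (10) is at most $C'+\log(1+\|h\|_\infty)$. This logarithm is $O(W)$ if $4\|h\|_\infty\ge L^4$. If not, it is $O(\log L)$ and $|j|\le L^4$.

For a smooth periodic function $\psi$, put
$$K_\psi(x,y)=\frac{\psi(x)-\psi(y)}{(N/\pi)\sin\alpha},\qquad \alpha=\frac{\pi(x-y)}N.$$

**Lemma 7.** *Let $\psi=\sum_lc_l\phi_{r_l}(\cdot-y_l)$ have boundedly many terms, with bounded real coefficients. Assume $(y_1,r_1)=(x_0,r)$, and $L^4\le r_l\le N$ for $l>1$. Then $\sum_j\psi'(x_j)^2=O(1+W)$, and*
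$$
\sum_{i,j}K_\psi(x_i,x_j)^2=2\pi^2\sum_{l,l'}c_lc_{l'}\,\phi_{r_l+r_{l'}}(y_l-y_{l'})+O(1+W^2).
$$

*Proof.* By Fourier series, the main term equals $\iint K_\psi^2\,dx\,dy$. Let $\langle x\rangle=\min_l(r_l+|x-y_l|)$. For $i,j\in\{0,1\}$ and $\gamma\in\{\frac14,\frac12\}$,
$$
|\partial_x^i\partial_y^jK_\psi|\le C\langle x\rangle^{-i-\gamma}\langle y\rangle^{-j-1+\gamma}. \tag{11}
$$
It suffices to check this for one term of $\psi$. If $|x-y|\le\frac12\max(\langle x\rangle,\langle y\rangle)$, write the difference quotient as an average of $\psi'$. Otherwise differentiate directly, using $|\psi(x)-\psi(y)|\le C(1+|\log(\langle x\rangle/\langle y\rangle)|)$.

Thus $\partial_xK_\psi^2$ and $\partial_x\partial_yK_\psi^2$ are $O(\langle x\rangle^{-3/2}\langle y\rangle^{-3/2})$. Insert $\sum\delta_{x_j}=dx+dh$ and integrate by parts. Both claims follow from $\int|h-h(x_0)|\langle x\rangle^{-3/2}dx\le CW$. ∎

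**Lemma 8.** *For large $r$ there is a map $T$ of configurations such that*
$$X_j\circ T=X_j-2s\phi_r(x_j-x_0)+O(W),\qquad W\circ T\le C(1+W),$$
*and, for every $f\ge0$,*
$$
\hat{\mathbb E}[f\,e^{-sX_0}]=N^{s^2}\,\hat{\mathbb E}[(f\circ T)\,e^{\mathcal R}],\qquad|\mathcal R|\le C'+CW^2.
$$

*Proof.* Take $x_0=0$, and write $\phi=\phi_r$, $K=K_\phi$ and $\epsilon=2s/\kappa$. Move each particle by
$$x\mapsto x+\epsilon(\phi(x)-\phi(0)).$$
For large $r$ this is a diffeomorphism of the circle fixing $0$, and $|\epsilon K|\le\frac12$.

The formula for $X_j\circ T$ follows from (5), since $N^{-1}\sum\phi(x_j)=O(L\|h\|_\infty/N)$. At the image of $x$, the new value of $h-h(0)$ is $h(x)-h(0)-\epsilon(\phi(x)-\phi(0))$. This gives the bound on $W\circ T$.

Each $\log|\sin\alpha|$ in the density changes by
$$\epsilon K\cos\alpha-\tfrac12\epsilon^2K^2+O(|K|^3).$$
By (11) and integration by parts, the cubic terms, the diagonal terms $i=j$ and the logarithm of the Jacobian all sum to $O(1+W^2)$. The logarithm of the change of density is therefore
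$$
\frac{\beta\epsilon}2\sum_{i,j}K\cos\alpha-\frac{\beta\epsilon^2}4\sum_{i,j}K^2+O(1+W^2). \tag{12}
$$

We have $\int K\cos\alpha\,dy=-\pi\tilde\phi(x)$, where $\tilde\phi$ is the conjugate function. Using (11) again, the first sum is
$$2\pi\int\tilde\phi'h\,dx+O(W^2)=2\pi^2\bar h+O(W^2),$$
where $\bar h$ is the Poisson integral of $h$ at the point $e^{-r/N}$ of the disk. Also $|\bar h-h(0)|\le Cr^{1/2}W$.

By Lemma 7, (12) thus equals $sX_0-s^2L$, up to an error $C'+CW^2$. Up to the same error, $-sX_0\circ T=-sX_0+2s^2L$. Adding the two proves the lemma. ∎

## IV. Inclusion–exclusion stopped by a sandpile

We start from the max–min identity
$$
e^{-t(M-X_0)}=\sum_{A\ne\emptyset}(-1)^{|A|-1}e^{-t(\min_{j\in A}X_j-X_0)}, \tag{13}
$$
and group the sets of labels $A$ into classes. The grouping is deterministic.

### The cluster tree

Fix an integer $k$, large in terms of the range of $s$, and then $n_0$ with $2^{n_0}\ge8(k+2)$.

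Given $A$, call a block *occupied* if it meets $A\cup\{0\}$. For $n_0\le n\le n_1$, a *cluster of level $n$* is a maximal run of consecutive occupied blocks of that level. It is *long* if it has more than $k$ blocks.

The clusters form a tree under inclusion. Its root is the whole circle, which is assigned level $n_0-1$ and is not long. Each edge has length and resistance $\log2$. A vertex $v$ of level $n$ has depth $d(v)=n\log2$, and $v\wedge w$ denotes the last common ancestor. The vertices containing $0$ form the *trunk*, which ends at a leaf $o$.

Give each vertex the *capacity* $q_v=(\text{number of children})-1$, with these exceptions, the last taking precedence:

- $q_o=0$;
- the trunk vertex of level $n_0$ gets one extra unit;
- $q_v=\infty$ if $v$ is long, or is a leaf meeting $A$.

Let $p$ be the deepest trunk vertex with positive capacity, and put $\ell=d(p)$. The trunk below $p$ has no branches and contains no point of $A$. We omit it from the next definition.

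### The sandpile

Put
$$\mu=1+s+\delta s_+>0,\qquad s_+=\max(s,0).$$
For a cutoff level $n$, give infinite capacity also to the off-trunk vertices of level at least $n$. Let $Y^{(n)}$ minimize
$$
\sum_{\text{edges }vw}\frac{(Y_v-Y_w)^2}{\log2}-2\mu Y_p+2\sum_vq_vY_v
$$
among functions $Y\ge0$ that vanish where the capacity is infinite. Such a vertex exists because $A\neq\emptyset$, so the minimizer is unique.

Define the mass absorbed at $v$ by
$$a_v=\mu\mathbf 1_{v=p}-\sum_{w\sim v}\frac{Y_v-Y_w}{\log2}.$$
The minimizer is characterized by
$$
0\le a_v\le q_v,\qquad a_v=q_v\ \text{ whenever }Y_v>0. \tag{14}
$$
In words, mass $\mu$ is poured in at $p$, and each vertex passes on what it cannot hold. The current $J_e$ through an edge, directed away from $p$, is the mass absorbed beyond that edge. Hence both $J$ and $Y$ are nonincreasing away from $p$.

Also, $Y^{(n)}$ is nondecreasing in $n$. Indeed, replacing two minimizers by their minimum and maximum respects the constraints and does not increase the sum of the functionals.

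Let $n_*$ be the first level beyond that of $p$ for which
$$n\log2\ge\frac2\delta\big(1+\ell+Y_p^{(n)}\big).$$
If there is none, let $n_*=n_1$. Put $Y=Y^{(n_*)}$ and
$$\Delta=1+\ell+Y_p.$$
Let $\mathcal T$ be the subtree formed by $p$, the vertices where $Y>0$, and their neighbors. Its vertices with $Y=0$ are the *terminals*. At most one terminal lies on the trunk. We need three properties.

**(a)** There are at most $1+\mu$ terminals. Indeed, a non-terminal $v\in\mathcal T$ has at most $q_v+1$ neighbors away from $p$, and these capacities sum to at most $\mu$.

**(b)** All depths in $\mathcal T$ are at most $2\Delta/\delta+1$. This follows from the minimality of $n_*$ and the monotonicity of $Y^{(n)}$.

**(c)** If $n_*<n_1$, every terminal $b$ of level $n_*$ has $a_b\le\delta/2$. Indeed, the path from $p$ to $b$ has length at least $2Y_p/\delta$ and carries a current at least $a_b$.

### The classes

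For each terminal $b$, of level $n$ say, we *record* some blocks.

- If $b$ is off the trunk, record its occupied blocks of level $n+1$. If $n=n_*$, record its own blocks instead.
- If $b$ is on the trunk, let its *window* be the $2k+3$ blocks of level $n$ centered on the block of $0$. For the root, the window is the whole circle. Record the occupied blocks of level $n+1$ in the window that lie outside the trunk child of $b$. If $b=o$, record instead the blocks of the window that meet $A$.

Let $U$ be the complement of the window, with $U=\emptyset$ if there is no trunk terminal. Either $U=\emptyset$ or $U\supset F$. Let $S$ be the union of $U$ and the recorded blocks.

The *class* $\mathcal C(A)$ consists of all nonempty subsets of $S$ that meet every recorded block.

**Lemma 9.** *The classes partition the nonempty sets of labels. If $\Xi$ is the total length of the off-trunk edges of $\mathcal T$, then*
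$$
\sum_{\mathcal C:\ \Delta\le y}e^{-\Xi}\le C'y^C\qquad(y\ge1). \tag{15}
$$

*Proof.* Take a point of $A\setminus U$. Either it lies in a recorded block of the trunk terminal, or the clusters containing it leave the trunk at a non-terminal vertex. In the second case they reach a terminal by level $n_*$. Thus $A\in\mathcal C(A)$.

Now let $A'\in\mathcal C(A)$. The recorded blocks determine the children of each vertex of $\mathcal T$ above level $n_*$, apart from a long trunk terminal. They also determine the trunk below $p$. The window is wide enough to decide whether the trunk terminal is long.

So $A'$ has the same $p$, and its tree contains a copy of $\mathcal T$ with the same capacities and with no new neighbors of non-terminals. For $n\le n_*$, the function $Y^{(n)}\le Y$ is supported on non-terminals. It therefore satisfies (14) for $A'$ as well. By uniqueness, $A'$ yields the same $n_*$, $Y$, $U$ and recorded blocks. This proves the first claim.

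By (a) and (b), the depths $d(b\wedge b')$ and $d(b\wedge o)$ can be chosen in at most $C'y^C$ ways. Given these, locate the off-trunk terminals one at a time.

Suppose the path from $b$ joins the trunk or an earlier path at $w$. Since $w$ is not long, $b$ lies within $CNe^{-d(w)}$ of a known point. Since its parent is not long, $b$ has boundedly many blocks. So $b$ and its recorded blocks can be chosen in at most $Ce^{d(b)-d(w)}$ ways. The product of these numbers is $O(e^{\Xi})$, and the window allows $O(1)$ further choices. ∎

Distinct clusters of the same level are separated by an empty block. Hence, for labels $j,j'$ in recorded blocks of terminals $b,b'$,
$$
1+|j|\asymp Ne^{-d(b\wedge o)},\qquad Ne^{-d(b')}+|j-j'|\asymp Ne^{-d(b\wedge b')}. \tag{16}
$$

Let $\Phi_{\mathcal C}$ be the part of the sum (13) coming from a class. Let $m_*$ be the smallest $M_B$ over recorded blocks $B$. Apply inclusion–exclusion to the events $\{X_j>y\}$, separately in $U$ and in each recorded block. This gives
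$$
\Phi_{\mathcal C}=\pm\,e^{tX_0}\big(e^{-tm_*}-e^{-tM_U}\big)\mathbf 1_{M_U<m_*}. \tag{17}
$$
If $U$ is empty, or if no block is recorded, the corresponding exponential and the indicator are omitted.

## V. The contribution of one class

Let $\mathcal E=\log2\sum_eJ_e^2$ be the energy of the sandpile flow. Let $R$ be the effective resistance from $p$ to the set of terminals. Put
$$
\Theta=\mathcal E-\tau^2R-(\mu^2-\tau^2)\ell .
$$

**Lemma 10.** *For small $\delta$ and large $r$,*
$$|\hat{\mathbb E}\Phi_{\mathcal C}|\le C'\,|N^{t^2}e^{-tm_N}|\;e^{\Theta-\Xi+C\delta\Delta}.$$

*Proof.* Write $\mathcal O$ for any quantity bounded in modulus by $C(\delta\Delta+W^2)+C'$. If some terminal has depth at least $L/2$, then $\log L=\mathcal O$ by (b). This covers every case below in which a scale of the class is smaller than $L^4$.

*(i) Imaginary displacement.* We show that
$$
|\hat{\mathbb E}\Phi_{\mathcal C}|\le e^{-\tau^2(L-\ell+R)}\,\hat{\mathbb E}\big[|\Phi_{\mathcal C}|e^{\mathcal O}\big]. \tag{18}
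$$
This is trivial if $p=o$. So assume $p\ne o$, which implies $0\notin S$.

Send a unit current from $o$ to the grounded terminals, and let $\omega_b$ be the part that exits at $b$. Up to a constant, its potential is
$$\Psi(v)=d(v\wedge o)-\sum_b\omega_b\,d(v\wedge b).$$
Thus $\Psi$ takes a single value $\Psi_*$ on the terminals, and
$$R_o:=\Psi(o)-\Psi_*=L-\ell+R+O(1).$$
If there is a trunk terminal, it is an ancestor of all the others, so $\Psi_*=0$.

For an off-trunk terminal $b$, let $y_b$ be the position of a particle with a fixed label in one of its recorded blocks. For the trunk terminal, let $y_b=x_0$. With $r_b=\max(Ne^{-d(b)},L^4)$, define
$$
\psi(x)=\phi_r(x-x_0)-\sum_b\omega_b\phi_{r_b}(x-y_b),\qquad v_j=\Big(\psi(x_j)-\max_{i\in S}\psi(x_i)\Big)_+ .
$$
By (9), (10) and (16), $\psi(x_0)=\Psi(o)+\mathcal O$, and $\psi(x_j)=\Psi_*+\mathcal O$ on the recorded blocks. For $j\in U$, each $\phi$ in $\psi(x_j)$ equals $\log(N/|j|)+\mathcal O$, so $\psi(x_j)=\mathcal O$. Together with Lemma 7, this gives
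$$
v_0=R_o+\mathcal O,\qquad\sum_{i,j}K_\psi(x_i,x_j)^2=2\pi^2R_o+\mathcal O. \tag{19}
$$

Fix the positions with labels in $S$. The other positions range over a product of simplices. By (5) and (17), $\Phi_{\mathcal C}$ is then a constant times $e^{-\kappa tx_0}$. The density extends holomorphically to the tube over this domain, because $\mathrm{Re}\sin z>0$ for $0<\mathrm{Re}\,z<\pi$.

Deform $x_j$ into $x_j+\mathrm i\epsilon v_j$, with $\epsilon$ going from $0$ to $-2\tau/\kappa$. The deformation is Lipschitz and fixes the particles of $S$. Colliding particles receive equal shifts, so the integrand vanishes on the boundary throughout. By Stokes' theorem the integral is unchanged.

We bound the modulus of the new integrand.

- The factor $e^{-\kappa tx_0}$ gains $e^{-2\tau^2v_0}$.
- We have $|v_i-v_j|\le|\psi(x_i)-\psi(x_j)|=O(L)$ and $|\sin(\alpha+\mathrm iy)|^2=\sin^2\alpha+\sinh^2y$. So the density grows by a factor at most
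$$\exp\Big(\tfrac{\beta\epsilon^2}4\big(1+O(L^2/N^2)\big)\sum K_\psi^2\Big)=e^{\tau^2R_o+\mathcal O}.$$
- Among the free positions, $v_j$ depends only on $x_j$ and $x_0$. The Jacobian is therefore triangular, and its modulus is at most $C\exp(C\sum\psi'(x_j)^2)=e^{\mathcal O}$.

With (19), this proves (18).

*(ii) Charges.* Assign to each terminal the charge
$$
\lambda_b^*=\begin{cases}1+a_b,& b\text{ off the trunk},\\ (a_b-1)_+,& b\text{ the trunk vertex of level }n_0,\\ a_b,& b\text{ any other trunk vertex}.\end{cases}
$$
Let $\Lambda^*_e$ be the total charge below an edge $e$. In a rooted tree, the number of leaves exceeds by one the sum of (children $-\,1$) over the other vertices. With (14), this gives
$$
J_e=\Lambda_e^*-1\ \text{ off the trunk},\qquad J_e=\mu-\Lambda_e^*\ \text{ on the trunk}. \tag{20}
$$
The first identity holds for all off-trunk edges of $\mathcal T$. The second holds for the trunk edges between $p$ and level $n_0$. The same count shows that $\sum_b\lambda_b^*\ge\mu-1$, with equality if $U=\emptyset$.

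Share $\lambda_b^*$ equally among some recorded blocks of $b$, which we call *marks*:

- if $b$ has level $n_*$, use one block;
- otherwise, if $b$ is long, use $\lceil1+\mu\rceil$ pairwise non-adjacent blocks;
- otherwise, use one block in each off-trunk child of $b$.

The second choice is possible for large $k$. In particular, for a long trunk terminal, the trunk child meets at most $k/2+1$ of the more than $k$ blocks of $b$ in the window.

By (14) and (c), every mark not of level $n_1$ has charge at most $1+\delta/2$. Two marks are separated by at least the length of the larger: at that level they lie in different clusters, or were chosen non-adjacent.

Divide all charges by $1+\delta$. Write $\lambda_i$ for the resulting charge of the mark $I_i$, write $b_i$ for its terminal, and put $\Lambda=\sum\lambda_i$. Then $\Lambda\ge s_+$. If $U=\emptyset$, the mass has passed the trunk vertex of level $n_0$, so $\mu>1$ and $\Lambda=s$.

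On the event $M_U<m_*$, both $sm_*$ and $sM_U$ are at most $\Lambda m_*-(\Lambda-s)M_U$. Thus in all cases (17) gives
$$
|\Phi_{\mathcal C}|\le2\exp\Big(\sum_i\lambda_iM_{I_i}-(\Lambda-s)M_F-sX_0\Big). \tag{21}
$$

*(iii) The real expectation.* Insert (21) into (18), and remove $e^{-sX_0}$ by Lemma 8. By (10) and (16), this shifts $M_{I_i}$ by $-2s\,d(b_i\wedge o)+\mathcal O$, and $M_F$ by $\mathcal O$.

Apply Hölder's inequality, with exponent $1+\delta^2$ on the marks. The factors containing $W$ and $M_F-m_N$ are bounded by Lemmas 4 and 6; this fixes $r$. Lemma 5 applies to the marks, because $(1+\delta^2)(1+\delta/2)<1+\delta$. By (b), the Hölder exponent costs only $O(\delta\Delta)$.

Since $\sigma_{ij}=d(b_i\wedge b_j)+O(1)$, we obtain
$$\hat{\mathbb E}[|\Phi_{\mathcal C}|e^{\mathcal O}]\le C'N^{s^2}e^{sm_N+\Sigma+C\delta\Delta},$$
where
$$
\Sigma=\sum_{i,j}\lambda_i\lambda_j\,d(b_i\wedge b_j)-2\sum_i\lambda_i\,d(b_i)-2s\sum_i\lambda_i\,d(b_i\wedge o).
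$$
Write depths as sums over edges, and put $\Lambda_e=\Lambda_e^*/(1+\delta)$. Completing squares gives
$$
\Sigma+\Xi=\log2\Big[\sum_{e\in\mathcal T\text{ off trunk}}(\Lambda_e-1)^2+\sum_{e\text{ on trunk above }p}(1+s-\Lambda_e)^2\Big]-(1+s)^2\ell+O(1).
$$
By (20), each square is $(J_e+O(\delta))^2$, except on the top trunk edge, where it is $O(1)$. By (a), $\sum_eJ_e\le CY_p$. By (a) and (b), there are $O(\Delta/\delta)$ edges. Therefore
$$\Sigma+\Xi\le\mathcal E-\mu^2\ell+C\delta\Delta+C.$$
Combining this with (18) proves the lemma. ∎

## VI. Summation over the classes: proof of Proposition 3

Let $\mathcal G$ be the Green function of $\mathcal T$ with the terminals grounded. Then $\mathcal G(p,p)=R$, and
$$
Y_p=\mu R-\sum_v\mathcal G(p,v)a_v,\qquad\mathcal E=\mu Y_p-\sum_va_vY_v .
$$
In particular $\Delta\le1+\ell+\mu R$.

*(i) $R\le\ell$.* If $Y_p>0$, then $a_p\ge1$. So in all cases $\mathcal E\le(\mu-1)_+^2R$, and
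$$
\Theta\le-\min\{\mu^2-\tau^2,\ \mu^2-(\mu-1)_+^2\}\,\ell. \tag{22}
$$

*(ii) $R>\ell$.* There is then no trunk terminal, so every trunk vertex from $p$ to the root is saturated. These vertices carry the extra unit of capacity and at least one branching. Hence $\mu\ge2$, and $a_v\ge\mathbf 1_{v=p}+\mathbf 1_{v=w}$ for some trunk vertex $w$, possibly equal to $p$.

The distance from $p$ to $w$ is at most $\ell$. Thus $\mathcal G(p,w)\ge R-\ell$ and $Y_w\ge Y_p-(\mu-1)\ell$. It follows that $Y_p\le(\mu-2)R+\ell$, and
$$
\mathcal E\le(\mu-2)Y_p+(\mu-1)\ell\le(\mu-1)^2\ell+(\mu-2)^2(R-\ell).
$$
Therefore
$$
\Theta\le-(2\mu-1)\ell-\big(\tau^2-(\mu-2)^2\big)(R-\ell). \tag{23}
$$

The band $\mathcal D$ is the set $s-1<|\tau|<s+1$. On a compact subset of it, for small $\delta$, the inequalities $\mu-2<|\tau|<\mu$ hold with a fixed margin. Then (22) and (23) give $\Theta\le C-c\Delta$, with $c$ independent of $\delta$.

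Choose $\delta$ so that the term $C\delta\Delta$ in Lemma 10 is at most $c\Delta/2$. By (15), the sum of $|\hat{\mathbb E}\Phi_{\mathcal C}|$ over all classes is at most $C'|N^{t^2}e^{-tm_N}|$. With (4), this is the first claim.

On a general compact subset of $\{\mathrm{Re}\,t<1\}$, use $\ell\le L$ and $R-\ell\le L$. They give $\Delta=O(L)$ and
$$
\Theta\le L\max\{0,\ \tau^2-\mu^2,\ (\mu-2)_+^2-\tau^2\}.
$$
At $\delta=0$ this maximum equals $u(t)-\mathrm{Re}(t^2-2t)$. Thus $|Z_N(t)|\le N^{u(t)+O(\delta)}$ for large $N$, and $\delta$ is arbitrary.

Finally, $\delta\mathcal N_m\ge0$. For $\mathrm{Re}\,t\ge1-\epsilon$ this gives
$$|Z_N(t)|\le Z_N(1-\epsilon)\le N^{-1+\epsilon^2+o(1)}.$$
Since $u\ge-1$ everywhere, the second claim follows. ∎

## VII. The limit inside the band: proof of Theorem 1

Let $0<t<1/2$. By rotation invariance,
$$
\frac{e^{tm_N}Z_N(t)}{\mathbb Ee^{tX(0)}}=\mathbb E\Big[e^{-t(M-m_N)}\,\frac{N^{-1}\int e^{tX}dx}{\mathbb Ee^{tX(0)}}\Big].
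$$
Inside the expectation, the first factor is bounded in every $L^p$ by Lemma 6. The second is bounded in $L^2$ by (8) and (2). The product is therefore uniformly integrable. By (B) and (D), its expectation tends to
$$
e^{c_\beta t}\,\Gamma(1+t)\,\mathbb E\big[\nu_t(\mathbb T)\,(\nu')^{-t}\big].
$$

By the Cameron–Martin formula, the left side of (E) equals
$$\mathbb E\big[\nu_t(\mathbb T)\,(\Gamma(1-b^2)\nu_b(\mathbb T))^{-t/b}\big].$$
By (C), it tends to $\mathbb E[\nu_t(\mathbb T)(\nu')^{-t}]$ as $b\uparrow1$. Since $\Gamma_1(x)$ is proportional to $(2\pi)^{x/2}/G(x)$, the right side of (E) tends to
$$\frac{\Gamma(1+t)\,G(2-2t)}{G(2-t)^3\,G(2+t)}.$$

This proves (1) for $0<t<1/2$. The band $\mathcal D$ is connected, so Proposition 3 and Vitali's theorem extend the convergence to all of it. ∎

## VIII. The lower bound outside the band: proof of Theorem 2

We first prove lower bounds at one point of each of the three regions in (3).

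*At $t=0$*, we have $Z_N(0)=1$.

*At $t=2$*, the label $0$ carries the maximum with probability at least $1/N$. So (4) gives $Z_N(2)\ge c/N$.

*At $t=-2$*, Cauchy–Schwarz and (8) give
$$
\Big(\mathbb E\!\int e^{2(X(x)-X(0))}dx\Big)^2\le Z_N(-2)\;\mathbb E\Big(\int e^{X(x)-X(0)}dx\Big)^2\le CN^9Z_N(-2).
$$
By (6) and rotation invariance, the expectation on the left is a positive constant times $\sum_j\hat{\mathbb E}e^{2(X_j-X_0)}$.

Fix $\gamma>1$, and take $r$ large in terms of $\gamma$. For $j\in F$, apply Lemma 8 with $s=2$ and (10), then Hölder's inequality and Lemma 4:
$$
\hat{\mathbb E}e^{2(X_j-X_0)}\ge\frac{N^4}{C'}\,\hat{\mathbb E}e^{2X_j-CW^2}\ge\frac{N^4}{C'}\big(\hat{\mathbb E}e^{2X_j/\gamma}\big)^\gamma\ge\frac{N^{4+4/\gamma}}{C'}.
$$
Here $C'$ may depend on $\gamma$. The last step uses (2), (6) and the fact that all $X_j$ have the same law. Summing over $j\in F$ and letting $\gamma\downarrow1$ gives $Z_N(-2)\ge N^{9-o(1)}$.

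Put $u_N=\log|Z_N|/L$. We have shown that $\liminf u_N\ge u$ at $t=0,2,-2$.

The $u_N$ are subharmonic, and locally bounded above by Proposition 3. They do not tend to $-\infty$. By [19], Thm. 4.1.9, every subsequence has a further subsequence that converges in $L^1_{\rm loc}$ to a subharmonic function $\tilde u$, with $\limsup u_N\le\tilde u$ at every point.

Proposition 3 gives $\tilde u\le u$ almost everywhere. The sub-mean property and the continuity of $u$ extend this to every point.

Each of the three open regions in (3) is connected, and $u$ is harmonic on it. On each region, $\tilde u-u$ is therefore subharmonic, nonpositive, and zero at one point. By the maximum principle it vanishes identically. This proves the convergence to (3).

For (i), pass to a subsequence that converges almost everywhere. Outside $\mathcal D$, the exponent $\eta=u-\mathrm{Re}(t^2-2t)$ equals either $-\mathrm{Re}\,(1-t)^2$ or $\mathrm{Re}\,(1+t)^2$. It is nonzero almost everywhere.

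For (ii), the normalized counting measure of the zeros is $\nabla^2u_N/2\pi$, which converges to $\nabla^2u/2\pi$. The function $u$ is harmonic off the four rays. Across a ray issuing from $\pm1$, its normal derivative jumps by $2|t\mp1|$. ∎
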